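\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\operatorname{span}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A generic converse to the BSDE approach]
{Constrained investment, consumption and life insurance under inflation. A generic converse to the BSDE approach}
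\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the value function of a wage earner is a function of wealth and of finitely many wealth-independent processes, as it is in the approach by backward stochastic differential equations (BSDEs). We fix any jump-diffusion market with bounded random coefficients, any compact convex portfolio constraint containing zero, and utilities whose risk aversion lies between two positive constants. The legacy utility is analytic. For Baire-generic mortality and premium processes, we prove that a locally H\"older representation of any finite dimension exists only if the variables separate. This happens in exactly two cases: a common power or logarithmic utility without wage, and matching exponential utilities with a constant real rate. For utilities on the real line, including the exponential one, a generic real rate admits no such representation. For utilities on the half-line, including the power one, the same holds for a generic wage against which one cannot borrow.
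\end{abstract}

\maketitle

\section{Introduction}

A household that saves for retirement must also decide how much life cover to buy. The continuous-time version of this problem goes back to Richard \cite{Richard}; see also Pliska and Ye \cite{Pliska} and, for inflation risk, Han and Hung \cite{Han}. Guambe and Kufakunesu \cite{GK} treat it in a jump-diffusion market with inflation-linked assets, by the BSDE method of Hu, Imkeller and M\"uller \cite{HIM}, Morlais \cite{Morlais}, and Cheridito and Hu \cite{CH}. The method needs no Markov structure. However complicated the coefficients are, it gives
\begin{equation}\label{reduction}
V(t,x)=F(t,x,Y(t)),
\end{equation}
where $F$ is explicit and $Y$ solves an equation in which wealth does not appear.

In incomplete markets the method has essentially been confined to exponential, power and logarithmic utility. Horst {\it et al.} \cite{Horst} attribute this to the separation of variables that these utilities enjoy. But the failure of one ansatz does not exclude another formula \eqref{reduction}, with a different $F$ and a large system of BSDEs. The question is already present in \cite{GK}. The scheme there is written for a general utility, and for exponential utility the generator contains the term $(1-r)X$, where $r$ is the real rate and $X$ is the wealth. For a constant rate this term can be removed, as in \cite{CH}. Can additional equations remove it when the real rate is random? Can they accommodate a wage, or another utility?

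We show that for generic coefficients they cannot. We assume bounded coefficients, a compact convex portfolio constraint containing zero, risk aversion between two positive constants, and an analytic legacy utility. The function $F$ need only be locally H\"older, and $Y$ may be any finite-dimensional process. ``Generic'' refers to Baire category in the uniform norm. For each fixed financial market we prove the following.
\begin{itemize}
\item For generic mortality and premium processes, a representation \eqref{reduction} forces the variables to separate. This is so even if \eqref{reduction} holds only at one rational date, on one interval of wealth and on one event (Theorem \ref{thm-insurance}).
\item Either the variables separate for all mortality and premium processes, or those admitting a representation form a meagre set. We list the cases of the first kind (Corollary \ref{cor-class}).
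\item For utilities on $\R$, a generic real rate admits no representation. For utilities on $(0,\infty)$, with wealth kept positive, a generic wage admits none (Theorem \ref{thm-inflation}). The classical utilities are no exception.
\end{itemize}
In these generic cases one has to use equations that involve wealth, such as the forward-backward systems of \cite{Horst,Fromm} or the backward stochastic PDE of Mania and Tevzadze \cite{Mania}.

The classical utilities have been singled out before by other properties: fund separation in Cass and Stiglitz \cite{Cass} and in Schachermayer, S\^irbu and Taflin \cite{SST}, concavity of consumption in Toda \cite{Toda}, and scaling symmetry in Perets and Yashiv \cite{Perets}. Here we prescribe no form for the solution, and we do not vary the risky assets. The closest analogues are the non-existence theorems for finite-dimensional filters \cite{CM} and the theory of finite-dimensional realizations of forward rate models \cite{BS,FT}. From them we borrow the principle that the admissible variations must be tangent to a finite-dimensional family. We produce the variations by Pontryagin's needle perturbations, and we convexify by randomization, which is another classical device. The main step is a category argument. It turns a nonlinear representation in one generic model into a linear one for all nearby models. The insurance term of the Hamiltonian then decides the matter, and the portfolio term never has to be computed.

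Section 2 describes the market, the insurance contract and the notion of a finite-dimensional reduction. Section 3 develops the general argument and applies it first to insurance and then to inflation and wages. Section 4 concludes.

\section{Model formulation}

Fix $T<\infty$ and a filtered probability space $(\Omega,\F,\{\F_t\},\PP)$ satisfying the usual conditions. It carries an $\{\F_t\}$-Brownian motion $W$ of dimension at least one, and an $\{\F_t\}$-Poisson random measure with intensity $dt\,\nu(d\zeta)$ and compensated measure $\tilde N$. The filtration may contain further information. We write $\E_t=\E[\,\cdot\mid\F_t]$.

All amounts are in real terms. The excess returns of $d$ risky assets are
$$
dR(t)=\mu(t)dt+\sigma(t)dW(t)+\int\gamma(t,\zeta)\tilde N(dt,d\zeta),
$$
where $\mu,\sigma,\gamma$ are predictable and $\mu,\sigma,\gamma,\int|\gamma|^2d\nu$ are bounded. In \cite{GK} the assets are a real bond, an inflation-linked account and a share. No nondegeneracy is assumed.

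By a \emph{model} we mean a bounded adapted c\`adl\`ag process
$$
a=(r,w,\varrho,\lambda,\eta)
$$
with $\lambda$ and $\eta$ bounded below by a positive constant. Its components are the real rate, the wage, the discount rate, the force of mortality and the premium-insurance ratio. A premium rate $p$ secures the legacy $\ell=X+p/\eta$. If the wage earner holds the amounts $\theta$ in the risky assets and consumes at rate $c$, then
\begin{equation}\label{wealth}
dX(s)=[(r+\eta)X+w-c-\eta\ell](s)\,ds+\theta(s)\cdot dR(s),\qquad X(t)=x.
\end{equation}
A strategy consists of progressively measurable $c,\ell$ with $\int_t^T(|c|+|\ell|)ds<\infty$ a.s., and of a predictable process $\pi$ with values in a compact convex set $\mathcal Q\subset\R^d$ containing $0$. We consider two cases, modelled on the exponential and power cases of \cite{GK}.
\begin{itemize}
\item[(R)] The wealth domain is $\mathcal O=\R$, and $\theta=\pi$. We put $z(x)=x$.
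\item[(P)] The wealth domain is $\mathcal O=(0,\infty)$, and $\theta(s)=X(s-)\pi(s)$. We put $z(x)=\log x$. Models satisfy $w\ge0$, and strategies satisfy $c,\ell>0$ and $\inf_sX(s)>0$ a.s. We assume that $1+q\cdot\gamma$ is bounded below by a positive constant for $q\in\mathcal Q$.
\end{itemize}

The utilities $U_1,U_2,U_3\in C^2(\mathcal O)$ of consumption, legacy and terminal wealth satisfy $U_i'>0$ and, for two constants $\underline\alpha,\overline\alpha$,
\begin{equation}\label{aversion}
0<\underline\alpha\le-\frac{d}{dz}\log U_i'\le\overline\alpha<\infty .
\end{equation}
The middle term is the absolute risk aversion in case (R) and the relative risk aversion in case (P). We call it simply the \emph{risk aversion}. We assume that $U_2$ is real analytic. In case (R) we normalize $U_i(\infty)=0$.

Each $U_i'$ maps $\mathcal O$ onto $(0,\infty)$. Let $I_i$ be its inverse and let $\tilde U_i(y)=\sup_x(U_i(x)-xy)$. Then $\tilde U_i'=-I_i$ and $I_i(0+)=\infty$, and both $|I_i|$ and $|\tilde U_i|$ are at most $C(y^C+y^{-C})$. By \eqref{aversion}, $dU_i/dz$ is comparable to the increment of $U_i$ over a unit step of $z$ in either direction. Stepping towards $z=0$ gives $dU_i/dz\le C(1+|U_i|)$, and hence
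\begin{equation}\label{Ulip}
|U_i(x)-U_i(x')|\le C|z(x)-z(x')|\,(1+|U_i(x)|)\qquad\text{if }|z(x)-z(x')|\le1 .
\end{equation}

With $D(s)=\exp(-\int_t^s(\varrho+\lambda)du)$, the performance functional and the value function are
\begin{align*}
J^a(t,x;\pi,c,\ell)&=\E_t\Bigl[\int_t^TD\,[U_1(c)+\lambda U_2(\ell)]\,ds+D(T)U_3(X(T))\Bigr],\\
V^a(t,x)&=\esssup_{(\pi,c,\ell)}J^a(t,x;\pi,c,\ell).
\end{align*}

\begin{definition}
A \emph{finite-dimensional family} on an interval $K\subset\mathcal O$ is a set of functions $\{F(\cdot,y):y\in\mathcal Y\}$, where $\mathcal Y\subset\R^n$ for some $n$ and $F$ is locally H\"older continuous on $K\times\mathcal Y$. A model \emph{admits a reduction} if, for each $t\in(0,T)$, some finite-dimensional family on $\mathcal O$ contains $V^a(t,\cdot)$ a.s.
\end{definition}

Intervals are always nondegenerate. The definition covers \eqref{reduction} when $Y$ collects any finite number of market factors and BSDE solutions that do not depend on wealth. The H\"older condition is there to exclude space-filling curves.

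Finally we specify genericity. Fix a model $a^0$ and a subspace $\Lambda\subset\R^5$. Let $\mathcal P$ be the set of models $a$ for which $a-a^0$ takes values in $\Lambda$, with the distance
$$
\|a-a'\|=\esssup_\omega\,\sup_t|a(t)-a'(t)|.
$$
We use four choices of $\Lambda$: the $(\lambda,\eta)$-plane, its diagonal (with $\lambda^0=\eta^0$), the $r$-axis and the $w$-axis. The set $\mathcal P$ is open in a complete metric space. A property is \emph{generic} if it holds outside a meagre subset of $\mathcal P$. By Baire's theorem it then holds for some arbitrarily small uniform perturbation of any model. The process $R$, the set $\mathcal Q$, the utilities and the remaining coefficients stay fixed.

\section{Finite-dimensional reductions of the optimal investment, consumption and insurance problem}

In this section we first study $V$ over short time intervals. We then show that a generic model has a finite-dimensional value function only where all nearby value functions lie in a finite-dimensional linear space. The two subsections draw the consequences.

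Constants $C$ are deterministic. They may depend on the fixed data, on bounds for $|a|,1/\lambda,1/\eta$, and on the initial wealth when it is fixed. Given $t,x,\pi$, let $\bar X$ be the solution of \eqref{wealth} with the bracket deleted, and let $\hat X$ be the solution with $c=\ell=0$. Put $M=1$ in case (R) and $M=\bar X/x$ in case (P). Variation of constants gives
\begin{align}
X(s)&=\hat X(s)-\int_t^s\Gamma(u,s)(c+\eta\ell)(u)\,du,\qquad \Gamma(u,s)=e^{\int_u^s(r+\eta)}\frac{M(s)}{M(u)},\label{voc1}\\
X(s)&=\bar X(s)+\int_t^s\frac{M(s)}{M(u)}[(r+\eta)X+w-c-\eta\ell](u)\,du.\label{voc2}
\end{align}
Since $\mathcal Q$, the coefficients and the jumps are bounded, the following standard \emph{moment bounds} hold uniformly in $\pi$. The suprema over $[t,T]$ of $M^{\pm1}$, $e^{|z(\bar X)|}$ and $e^{|z(\hat X)|}$ have bounded $\F_t$-conditional moments of every order. The suprema over $[t,t+\eps]$ of $|M-1|$, $|\bar X-x|$ and $|\hat X-x|$ have conditional second moments at most $C\eps$.

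\begin{lemma}\label{lem-basic}
For each $t$, $V(t,\cdot)$ has a strictly concave $C^1$ version with $V_x>0$, and the following hold.
\begin{itemize}
\item[(a)] $|V|+|\log V_x|\le C$ at $z=0$, and $\log V_x$ is a $C$-Lipschitz function of $z\in\R$.
\item[(b)] $V_x(t,x)\to0$ as $x\to\infty$. In case (R) the convergence is exponentially fast.
\item[(c)] For $t<s\le T$,
$$V(t,x)=\esssup\E_t\Bigl[\int_t^sD\,[U_1(c)+\lambda U_2(\ell)]\,du+D(s)V(s,X(s))\Bigr].$$
\item[(d)] $|V^a(t,x)-V^{a'}(t,x)|\le C\|a-a'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Bounds.} In case (R), $V\le0$. In case (P), \eqref{voc1} and the moment bounds give
\begin{equation}\label{budget}
\E_t\Bigl[X(T)+\int_t^T(c+\ell)\,ds\Bigr]\le C(1+x)\qquad\text{for all }x>0.
\end{equation}
As $U_i'(\infty)=0$, it follows that $V(t,x)\le C_\eps+\eps x$ for every $\eps>0$. In both cases the strategy $\pi=0$, $c=\ell=\kappa x$, with a small constant $\kappa>0$, bounds $V$ from below. In case (R) it gives $V(t,x)\ge-Ce^{-x/C}$ for all $x\ge0$. Strategies can be pasted along countable $\F_t$-measurable partitions, so $\eps$-optimal strategies exist. Every strategy with $J\ge V-1$ satisfies
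\begin{equation}\label{good}
\E_t\Bigl[\int_t^T(|U_1(c)|+|U_2(\ell)|)\,ds+|U_3(X(T))|\Bigr]\le C.
\end{equation}

\emph{Parts (a) and (b).} The function $V(t,\cdot)$ is nondecreasing. It is concave, because the amounts $(\theta,c,\ell)$ of two strategies can be averaged. We take the version obtained by continuity from rational $x$. Concavity and the bounds above give (b), and an upper bound for the slopes at $z=0$.

These slopes are also at least $1/C$. In case (P), an extra unit of wealth kept in the money account raises $X(T)$ by at least $1/C$. By \eqref{budget} and Markov's inequality, $V(t,2)-V(t,1)\ge1/C$. In case (R), let $y>0$ and $y_u=y\Gamma(u,T)/D(u)$. Fenchel's inequality and \eqref{voc1} give
$$
J\le\E_t\Bigl[\int_t^TD\,[\tilde U_1(y_u)+\lambda\tilde U_2(\eta y_u/\lambda)]\,du+D(T)\tilde U_3(y_T)+y\hat X(T)\Bigr].
$$
Since $\tilde U_i(y)/y\to-\infty$ as $y\downarrow0$, we get $V(t,0)\le-1/C$. Together with $V(t,x)\ge-Ce^{-x/C}$, this gives the lower bound on the slopes.

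Now vary $x$, keeping $(\pi,c,\ell)$ fixed in case (R) and $(\pi,c/X,\ell/X)$ fixed in case (P). Every argument of a utility has the form $xP+Q$. In case (R), $0\le P\le C$, and in case (P), $P,Q\ge0$. By \eqref{aversion}, $U_i(xP+Q)$ is a convex function of $\phi(x)=-e^{-C_0z(x)}$ for a large constant $C_0$. Integration and essential suprema preserve this property. Thus $V(t,\cdot)$ is concave in $x$ and convex in $\phi$. It is therefore $C^1$, with $V_x$ nonincreasing and $V_x/\phi'$ nondecreasing. This proves (a).

\emph{Strict concavity.} For a concave $g$ put $G_g(x_1,x_2)=g(\frac{x_1+x_2}2)-\frac12(g(x_1)+g(x_2))$. Suppose $z(x_2)-z(x_1)\ge\eps$. By \eqref{aversion}, the increment of $U_i$ over the right half of $[x_1,x_2]$ is at most $1-1/C_\eps$ times its increment over the left half. Combining this with \eqref{Ulip}, we have for all $x_1,x_2$ and $\eps\le1$
$$
|U_i(x_2)-U_i(x_1)|\le C\eps(1+|U_i(x_1)|)+C_\eps G_{U_i}(x_1,x_2).
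$$
Apply this to nearly optimal strategies for two initial wealths $x_1<x_2$, and use their average at the midpoint. By \eqref{good},
$$
0<V(t,x_2)-V(t,x_1)\le C\eps+C_\eps G_{V(t,\cdot)}(x_1,x_2).
$$
For small $\eps$ this shows that $G_{V(t,\cdot)}(x_1,x_2)>0$.

\emph{Part (c).} By (a), there are countably valued $\F_s$-measurable $\chi_-\le X(s)\le\chi_+$ with $V(s,\chi_+)-V(s,\chi_-)\le\eps$. No continuation from $X(s)$ is worth more than $V(s,\chi_+)$. Pasting $\eps$-optimal strategies for the values of $\chi_-$ gives a continuation worth at least $V(s,\chi_-)-\eps$. Let $\eps\downarrow0$.

\emph{Part (d).} We may assume that $\delta=\|a-a'\|$ is small. Take a strategy in the model $a$ with $J\ge V-1$, and put
$$
\rho(s)=(1-C_1\delta)\exp\int_t^s(r'+\eta'-r-\eta)\,du .
$$
For large $C_1$, both $\rho$ and $\rho\eta/\eta'$ lie in $[1-C\delta,1]$. In the model $a'$ use the amounts $(\rho\theta,\rho c,\rho\ell\eta/\eta')$. The difference $Z=X'-\rho X$ solves
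$$
dZ=[(r'+\eta')Z+w'-\rho w]\,ds,\qquad Z(t)=C_1\delta x .
$$
Hence $|Z|\le C\delta$. In case (P) we have $w'-\rho w\ge-\delta$, so $Z\ge0$ for large $C_1$. The new strategy is admissible because $\mathcal Q$ is convex and contains $0$. Each utility decreases by at most $C\delta(1+|U_i|)$. This follows from \eqref{Ulip} and, in case (R), from $U_i(\rho x)\ge\rho U_i(x)+(1-\rho)U_i(0)$. The weights $D$ and $\lambda$ change by factors $1+O(\delta)$. By \eqref{good}, $V^{a'}\ge V^a-C\delta$, and (d) follows by symmetry.
\end{proof}

For $m>0$, a vector $a\in\R^5$ with $\lambda,\eta>0$, and a function $v$ with $v'>0$, define
\begin{align*}
\Phi_m[v](x)&=\tilde U_2(mv'(x))+mxv'(x)-v(x),\\
H_a[v](x)&=\tilde U_1(v'(x))+(rx+w)v'(x)-\varrho v(x)+\lambda\Phi_{\eta/\lambda}[v](x).
\end{align*}
Thus $H$ is the Hamiltonian without its portfolio term. The next lemma separates the two parts.

\begin{lemma}\label{lem-short}
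Fix $t<T$ and $x\in\mathcal O$.
\begin{itemize}
\item[(a)] $|V(t,x)-\E_tV(t+\eps,x)|\le C\sqrt\eps$, and $V(t+\eps,x)\to V(t,x)$ in $L^1$ as $\eps\downarrow0$.
\item[(b)] Let the model $a^\eps$ equal $a$ before time $t+\eps$ and $b$ from then on. Then, in $L^1$,
$$
V^{a^\eps}(t,x)=\Pi^b_\eps(x)+\eps H_{a(t)}[V^b(t,\cdot)](x)+o(\eps),
$$
where $\Pi^b_\eps(x)=\esssup_\pi\E_t\,V^b(t+\eps,\bar X(t+\eps))$ does not depend on $a$.
\item[(c)] Let $a_0,\dots,a_k$ be models and $(p_0,\dots,p_k)$ an $\F_t$-measurable probability vector. There are $\F_{t+\eps}$-measurable partitions $(A_i^\eps)$ with the following property. If $a^\eps$ equals $a_0$ before $t+\eps$, and $a_i$ on $A_i^\eps$ from then on, then $V^{a^\eps}(t,x)\to\sum_ip_iV^{a_i}(t,x)$ in $L^1$.
\end{itemize}
The limits in (a) and (c) also hold in probability in $C^1(K)$, for compact $K\subset\mathcal O$.
\end{lemma}

\begin{proof}
The last sentence follows from the rest by Lemma \ref{lem-basic}(a). In the setting of (b), put $s=t+\eps$, $f=V^b(s,\cdot)$ and $v=V^b(t,\cdot)$. Note that $f=V^{a^\eps}(s,\cdot)$. We bound $V^{a^\eps}(t,x)$ from both sides by Lemma \ref{lem-basic}(c).

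For the upper bound take an $\eps^2$-optimal strategy, and put
$$
y_u=D(u)^{-1}\,\E_u\bigl[D(s)\Gamma(u,s)f'(\hat X(s))\bigr],\qquad t\le u\le s .
$$
By concavity, $f(X(s))\le f(\hat X(s))+f'(\hat X(s))(X(s)-\hat X(s))$. Insert \eqref{voc1} and condition on $\F_u$ under the time integral. This is legitimate because the negative parts of $c$ and $\ell$ have moments of all orders, by \eqref{aversion} and \eqref{good}. Fenchel's inequality then gives
\begin{equation}\label{upper}
V^{a^\eps}(t,x)\le\eps^2+\E_t\Bigl[D(s)f(\hat X(s))+\int_t^sD\,[\tilde U_1(y_u)+\lambda\tilde U_2(\eta y_u/\lambda)]\,du\Bigr].
\end{equation}

For the lower bound take a $\pi$ that is $\eps^2$-optimal for $\Pi^b_\eps(x)$, and on $[t,s]$ put
$$
c(u)=I_1(v'(x))M(u),\qquad \ell(u)=I_2\bigl(\eta(t)v'(x)/\lambda(t)\bigr)M(u).
$$
Then $|X-\hat X|\le C\eps M$, and in case (P) we have $X\ge\bar X/2$ for small $\eps$. Hence
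\begin{equation}\label{lower}
V^{a^\eps}(t,x)\ge\E_t\Bigl[D(s)f(X(s))+\int_t^sD\,[U_1(c)+\lambda U_2(\ell)]\,du\Bigr].
\end{equation}

By Lemma \ref{lem-basic}(a), $|f|$, $f'$ and $1/f'$ are at most $Ce^{C|z|}$. By the moment bounds and Jensen's inequality, $y_u^{\pm1}$ has bounded conditional moments of every order. So the right sides of \eqref{upper} and \eqref{lower} are both within $C\sqrt\eps$ of $\E_tf(x)$. Taking $a=b$ proves the inequality in (a). For $t\le s<u$ it gives $V(s,x)=\E_sV(u,x)+O(\sqrt{u-t})$. Let $s\downarrow t$, using the right continuity of the filtration, and then let $u\downarrow t$. This proves (a).

We now know that $f\to v$ in probability in $C^1$ on compact sets. By the moment bounds, $y_u\to v'(x)$ in every $L^q$, uniformly in $u\in[t,s]$ and in $\pi$. The same holds for $f'$ at any point between $\bar X(s)$ and $\hat X(s)$ in \eqref{upper}, or between $\bar X(s)$ and $X(s)$ in \eqref{lower}. Use \eqref{voc2}, the mean value theorem and the right continuity of $a$. The right side of each of \eqref{upper} and \eqref{lower}, with its own $\pi$, becomes
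$$
\E_tf(\bar X(s))+\eps H_{a(t)}[v](x)+o(\eps)\qquad\text{in }L^1 .
$$
The first term is at most $\Pi^b_\eps(x)$ in \eqref{upper}, and at least $\Pi^b_\eps(x)-\eps^2$ in \eqref{lower}. This proves (b).

For (c), use the increment $W(t+\eps)-W(t)$ to choose $A_i^\eps$ with $\PP(A_i^\eps\mid\F_t)=p_i$. Then $V^{a^\eps}(t+\eps,x)=\sum_i\mathbf 1_{A_i^\eps}V^{a_i}(t+\eps,x)$, and (c) follows from the two assertions of (a).
\end{proof}

We turn to the category argument. Fix $t\in(0,T)$ and a compact interval $K\subset\mathcal O$, and let $v^a$ be the restriction of $V^a(t,\cdot)$ to $K$. By a \emph{ball} $\B$ we mean an open ball of $\mathcal P$ on which $\lambda$ and $\eta$ have a common positive lower bound. Balls are stable under the pasting operations of Lemma \ref{lem-short}. For $a\in\B$, the functions $v^a$ take values in one compact subset of $C(K)$.

Let $d_\B$ be the essential supremum, over finite sets $\mathcal A\subset\B$, of the dimension of the affine hull of $\{v^a(\omega):a\in\mathcal A\}$. It is an $\F_t$-measurable variable with values in $\{0,1,\dots,\infty\}$, and it is attained by a countable subset of $\B$.

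Call a subset of $C(K)$ \emph{thin} if it is a countable union of compact sets with the following property: for some integers $L,n$ and all $\eps\in(0,1)$, the set is covered by at most $L\eps^{-n}$ balls of radius $\eps$. Every finite-dimensional family on $K$ is contained in a thin set.

\begin{proposition}\label{prop-generic}
For generic $a\in\mathcal P$, every thin set $\N\subset C(K)$ satisfies
$$
\PP(v^a\in\N)\le\sup_{\B\ni a}\PP(d_\B<\infty).
$$
\end{proposition}

\begin{proof}
Fix rationals $0\le\alpha<\beta<1$ and positive integers $L,n$. Let $\mathcal R$ be the set of $a$ with two properties:
\begin{itemize}
\item[(1)] $\PP(d_\B<\infty)\le\alpha$ for every ball $\B\ni a$;
\item[(2)] for every $\eps\in(0,1)$, some union of at most $L\eps^{-n}$ balls of radius $\eps$ in $C(K)$ contains $v^a$ with probability greater than $\beta$.
\end{itemize}
Every $a$ for which the assertion fails lies in one of these countably many sets. It suffices to prove that $\mathcal R$ is nowhere dense.

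Let $\B$ be a ball that meets $\mathcal R$, and put $\delta=(\beta-\alpha)/3$. By (1), some finite subset of $\B$ has an affine hull of dimension greater than $n$ with probability greater than $1-\alpha-\delta$. Paste its members at time $t$ along a finite $\F_t$-measurable partition. We obtain $a_0,\dots,a_{n+1}\in\B$, a number $\rho>0$, and an event $G\in\F_t$ with $\PP(G)>1-\alpha-\delta$, such that on $G$
\begin{equation}\label{indep}
\Bigl\|\sum_i(p_i-p_i')v^{a_i}\Bigr\|_{C(K)}\ge\rho\,|p-p'|\qquad\text{for all probability vectors }p,p'.
\end{equation}

Given $\eps\in(0,1)$, split $G$ into finitely many $\F_t$-measurable cells on each of which every $v^{a_i}$ varies by at most $\eps$. Since $t>0$, the $\sigma$-field $\F_t$ is atomless. So there is an $\F_t$-measurable probability vector $p$ that is uniform on the $(n+1)$-dimensional simplex conditionally on each cell. Put $\bar v=\sum_ip_iv^{a_i}$.

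Consider a ball of radius $2\eps$ in $C(K)$ and one cell, and freeze the $v^{a_i}$ at a point of that cell. If $\bar v$ lies in the ball, the frozen combination lies in the concentric ball of radius $3\eps$. By \eqref{indep}, this confines $p$ to a set of diameter at most $6\eps/\rho$. Summing over the cells, the probability that $G$ occurs and $\bar v$ lies in the ball is at most $C_n(\eps/\rho)^{n+1}$. Fix $\eps$ so small that $C_nL\eps\rho^{-n-1}<\delta$.

By Lemmas \ref{lem-short}(c) and \ref{lem-basic}(d), there is a ball $\B'\subset\B$ such that $\PP(\|v^a-\bar v\|_{C(K)}>\eps)<\delta$ for all $a\in\B'$. For such $a$, any union of at most $L\eps^{-n}$ balls of radius $\eps$ contains $v^a$ with probability less than $(\alpha+\delta)+\delta+\delta=\beta$. Thus $\B'$ does not meet $\mathcal R$.
\end{proof}

\begin{lemma}\label{lem-tangent}
Let $a\in\B$. Almost surely on $\{d_\B<\infty\}$ there is a convex set $\mathcal C\ni v^a$ with the following properties. Its members are strictly concave on $K$ and have positive Lipschitz derivatives. The space $E$ spanned by their differences is finite-dimensional. Finally,
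\begin{equation}\label{tangent}
H_{a(t)+h}[u]-H_{a(t)}[u]\in E
\end{equation}
for all $u\in\mathcal C$ and all sufficiently small $h\in\Lambda$ with nonnegative entries.
\end{lemma}

\begin{proof}
Take a countable set $\mathcal A\subset\B$ that contains $a$ and attains $d_\B$. Let $\mathcal C(\omega)$ be the convex hull of $\{v^b(\omega):b\in\mathcal A\}$. We work on $\{d_\B<\infty\}$. Adding members to $\mathcal A$ does not raise the dimension, so $v^b-v^{b'}\in E$ a.s.\ for any $b,b'\in\B$.

Let $h$ be rational with $a+h\in\B$, and let $b\in\B$. Apply Lemma \ref{lem-short}(b) to the pairs $(a+h,b)$ and $(a,b)$, subtract, and divide by $\eps$. The term $\Pi_\eps^b$ cancels. So the left side of \eqref{tangent}, with $u=v^b$, is a limit of elements of $E$. Along a subsequence the convergence holds a.s.\ at all rational $x\in K$. Since $E$ is finite-dimensional and the limit is continuous, the limit belongs to $E$.

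By Lemma \ref{lem-short}(c), each rational convex combination $u$ of the generators of $\mathcal C$ is an a.s.\ limit in $C^1(K)$ of functions $v^b$ with $b\in\B$. Hence \eqref{tangent} holds for it. We have discarded only countably many null sets, and continuity in $u$ and $h$ completes the proof.
\end{proof}

\subsection{The insurance case}

Here only the mortality and the premium vary. We say that the variables \emph{separate} at time $t$ on an interval $K$ if
\begin{equation}\label{separate}
V(t,x)=Y_1(t)U_2(x)+Y_2(t),\qquad x\in K,
\end{equation}
where $Y_1(t)$ and $Y_2(t)$ do not depend on $x$. The main result is the following.

\begin{theorem}\label{thm-insurance}
Under the assumptions of Section 2, fix all data except $(\lambda,\eta)$.
\begin{itemize}
\item[(a)] A generic pair $(\lambda,\eta)$ has the following property. For every rational $t\in(0,T)$, every interval $K\subset\mathcal O$ and every finite-dimensional family $\N$ on $K$, the separation \eqref{separate} holds a.s.\ on the set $\{V(t,\cdot)|_K\in\N\}$. This set is null unless $U_2$ has constant risk aversion.
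\item[(b)] With fair premiums $\eta=\lambda$, the same separation property holds for a generic $\lambda$. If $U_2$ does not have constant risk aversion, then moreover $Y_1(t)=1$ a.s.\ on that set.
\end{itemize}
\end{theorem}

The exception $Y_1(t)=1$ in (b) means that the legacy which maximizes the Hamiltonian is $\ell=x$, so that no insurance is bought. Part (a) leads to a complete list.

\begin{corollary}\label{cor-class}
Under the assumptions of Section 2, fix all data except $(\lambda,\eta)$. The following are equivalent.
\begin{itemize}
\item[(i)] The pairs $(\lambda,\eta)$ that admit a reduction form a set that is not meagre.
\item[(ii)] For every pair $(\lambda,\eta)$ and every $t$, the variables separate on $\mathcal O$.
\item[(iii)] In case (P): $U_1,U_2,U_3$ have the same constant risk aversion, and $w=0$ on $[0,T)$. In case (R): $r$ equals a constant $r_0>0$ on $[0,T)$, the utilities $U_2,U_3$ have the same constant risk aversion $\delta$, and $U_1$ has constant risk aversion $\delta/r_0$.
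\end{itemize}
\end{corollary}

Before proving the theorem, we solve the functional relation produced by \eqref{tangent}.

\begin{lemma}\label{lem-rigid}
Let $\mathcal C$ be a convex set of strictly concave functions on a compact interval $K\subset\mathcal O$, with positive Lipschitz derivatives. Suppose that their differences span a finite-dimensional space $E$, and that $\Phi_m[u]\in E$ for all $u\in\mathcal C$ and all $m\in\mathcal M\subset(0,\infty)$.
\begin{itemize}
\item[(a)] If $\mathcal M$ is an interval, then $U_2$ has constant risk aversion and $\mathcal C\subset\lin(U_2,1)$.
\item[(b)] If $\mathcal M=\{1\}$, then either the same conclusion holds, or $u'=U_2'$ for all $u\in\mathcal C$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the derivatives are proportional.} Let $u,v\in\mathcal C$ and $m\in\mathcal M$, and put $y_p=(1-p)v'+pu'$. The functions $\tilde U_2(my_p)$, $p\in[0,1]$, lie in $E+\lin(u,v,xu',xv')$. Let $k$ be the dimension of this space.

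Suppose that $u'/v'$ is not constant. Choose $k+1$ points $x_j$ at which it takes distinct values different from $1$. The evaluations at these points are linearly dependent on the space above. Discarding zero coefficients, we obtain a nonempty sum
$$
\sum_j\beta_j\tilde U_2(my_p(x_j))=0\quad\text{for }p\in[0,1],\qquad\beta_j\ne0 .
$$
The affine function $p\mapsto y_p(x_j)$ vanishes at $p_j=(1-u'(x_j)/v'(x_j))^{-1}$, and these numbers are distinct. Since $\tilde U_2$ is analytic on $(0,\infty)$, the identity persists on the whole interval of $p$ on which all the $y_p(x_j)$ are positive. Some $p_j$ is an endpoint of this interval. As $p\to p_j$, exactly one term has an unbounded derivative, because $\tilde U_2'(0+)=-\infty$. This is a contradiction. Thus $E\subset\lin(v,1)$ for every $v\in\mathcal C$.

\emph{Step 2: proof of (a).} Fix $v\in\mathcal C$. Wherever $v''$ exists,
\begin{equation}\label{dPhi}
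\Phi_m[v]'=m\,(x-I_2(mv'))\,v''+(m-1)v' .
\end{equation}
By Step 1, $\Phi_m[v]\in\lin(v,1)$ for all $m$ in an interval. Hence $(x-I_2(mv'))v''=\kappa(m)v'$ for some function $\kappa$. Evaluating at a point where $v''\ne0$ shows that $\kappa$ is smooth and strictly monotone. It follows that $v''\ne0$ wherever it exists. With $\tau=-v'/v''$, we have for a.e.\ $x$
\begin{equation}\label{pexider}
I_2(mv'(x))=x+\kappa(m)\tau(x),\qquad v'(x)\,I_2'(mv'(x))=\kappa'(m)\tau(x).
\end{equation}
Take the logarithmic derivative in $m$ of the second identity. It shows that $yI_2''(y)/I_2'(y)$, at $y=mv'(x)$, does not depend on $x$. By analyticity this function is constant on $(0,\infty)$. So $I_2'$ is a multiple of $y^{-1-\alpha}$ for some $\alpha$, and $\tau$ is a multiple of $(v')^{-\alpha}$.

Recall that $I_2$ maps $(0,\infty)$ onto $\mathcal O$. In case (R) this forces $\alpha=0$. Then $U_2$ is exponential, and \eqref{pexider} shows that $x-I_2(v'(x))$ is constant. In case (P) it forces $\alpha>0$ and $I_2(y)=Cy^{-\alpha}$, and \eqref{pexider} shows that $x/I_2(v'(x))$ is constant. In both cases $U_2$ has constant risk aversion and $v'$ is a multiple of $U_2'$.

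\emph{Step 3: proof of (b).} Fix $v\in\mathcal C$. Suppose first that the members of $\mathcal C$ do not all have the same derivative. By Step 1 and convexity, $\mathcal C$ contains $mv$, up to an additive constant, for all $m$ in an interval. As $\Phi_1[mv]-\Phi_m[v]=(1-m)v$, Step 2 applies. Otherwise $E$ consists of constants, and \eqref{dPhi} gives $(x-I_2(v'))v''=0$ a.e. Since $v'$ is Lipschitz and strictly decreasing, $v''\ne0$ on a subset of positive measure of every interval. Hence $v'=U_2'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-insurance}]
Take $a$ for which Proposition \ref{prop-generic} holds for all rational $t$ and all compact $K$ with rational endpoints. This is a generic condition. It suffices to treat such $K$, because they exhaust the interior of any interval.

If $U_2$ has constant risk aversion, put $\N_0=\lin(U_2,1)\subset C(K)$. Otherwise put $\N_0=\emptyset$ in part (a) and $\N_0=U_2+\R$ in part (b). We claim that $v^a\in\N_0$ a.s.\ on $\{d_\B<\infty\}$, for every ball $\B\ni a$.

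In \eqref{tangent}, take $h$ proportional to $(\lambda(t),\eta(t))$. This gives $\Phi_m[u]\in E$ for $m=\eta(t)/\lambda(t)$ and all $u\in\mathcal C$. In part (b) we have $m=1$, and Lemma \ref{lem-rigid}(b) proves the claim. In part (a) we may also increase $\eta$ alone. This gives $\Phi_{m'}[u]-\Phi_m[u]\in E$ for all $m'$ slightly larger than $m$, and Lemma \ref{lem-rigid}(a) proves the claim.

Now enlarge $\N$ to a thin set, and apply Proposition \ref{prop-generic} to $\N\cup\N_0$:
$$
\PP(v^a\in\N\cup\N_0)\le\sup_{\B\ni a}\PP(d_\B<\infty)\le\PP(v^a\in\N_0).
$$
Hence $\PP(v^a\in\N\setminus\N_0)=0$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-class}]
Assume (iii). In case (P), multiplying $(X,\theta,c,\ell)$ by a positive constant preserves \eqref{wealth} and the constraints. In case (R), so does adding $(h,0,r_0h,h)$ for a constant $h$. These maps are bijections between the strategies for different initial wealths. Substituting the power, logarithmic or exponential utilities into $J$ gives (ii). By Baire's theorem, (ii) implies (i).

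Assume (i). Then some pair both admits a reduction and has the property in Theorem \ref{thm-insurance}(a). So $U_2$ has constant risk aversion, and a.s.\ $V(t,\cdot)$ belongs to $S=\lin(U_2,1)$ for all rational $t\in(0,T)$. Letting $t\uparrow T$ in the inequality of Lemma \ref{lem-short}(a), with $\eps=T-t$, gives $U_3\in S$.

Fix a rational $t$ and put $v=V(t,\cdot)$. The process $\bar X-x$ in case (R), and $\bar X/x$ in case (P), does not depend on $x$. Hence $\Pi^a_\eps\in S$ for rational $\eps$. By Lemma \ref{lem-short}(b) with $b=a$, we get $H_{a(t)}[v]\in S$ a.s. Direct substitution shows that $\Phi_m[v]\in S$ for every $m$. Therefore
$$
\tilde U_1(v')+(r(t)x+w(t))v'\in S=\lin(v,1).
$$
Differentiating in $x$, we find that for some $\beta$ independent of $x$,
$$
I_1(v'(x))=r(t)x+w(t)+\beta\,v'(x)/v''(x),\qquad x\in\mathcal O .
$$

In case (P), $v'/v''$ is a multiple of $x$ and $v'(0+)=\infty$. Letting $x\downarrow0$ gives $w(t)=0$. Then $U_1'(\beta'x)=v'(x)$ for some $\beta'>0$, so $U_1$ has the same risk aversion as $U_2$. In case (R), $v'/v''=-1/\delta$, so $U_1'(r(t)x+\beta')=v'(x)$ for some $\beta'$. Thus $r(t)>0$, and $U_1$ has constant risk aversion $\delta/r(t)$. As $U_1$ is fixed, $r(t)$ depends neither on $t$ nor on $\omega$. Right continuity extends both conclusions to $[0,T)$.
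\end{proof}

\subsection{The inflation and wage cases}

We now fix the mortality and the premium, which may for instance be constant. We vary only the real rate or only the wage.

\begin{theorem}\label{thm-inflation}
Under the assumptions of Section 2, consider one of two situations:
\begin{itemize}
\item[(a)] case (R), with all data fixed except $r$;
\item[(b)] case (P), with all data fixed except $w$.
\end{itemize}
Then a generic model has the following property. For every rational $t\in(0,T)$ and every finite-dimensional family $\N$ on $\mathcal O$, almost surely $V(t,\cdot)\notin\N$. In particular a generic model admits no reduction.
\end{theorem}

The proof uses exponential polynomials, that is, finite sums $\sum_jP_j(\xi)e^{\mu_j\xi}$ with polynomials $P_j$ and complex $\mu_j$. We recall two standard facts about their behaviour as $\xi\to\infty$. A nonzero exponential polynomial cannot decay faster than every exponential. One that tends to zero does so exponentially fast.

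\begin{proof}[Proof of Theorem \ref{thm-inflation}]
Take $a$ for which Proposition \ref{prop-generic} holds for all rational $t$ and all $K_j=[1,j]$, $j\ge2$. For $x\ge1$, put $\xi=\log x$ in (a) and $\xi=x$ in (b).

Relation \eqref{tangent} gives $xu'\in E$ in (a) and $u'\in E$ in (b), for all $u\in\mathcal C$. In both situations the finite-dimensional space $\lin\mathcal C$ is invariant under $d/d\xi$. Its members solve a linear differential equation with constant coefficients, so they are exponential polynomials in $\xi$.

Let $A_j$ be the event that $V(t,\cdot)$ is an exponential polynomial in $\xi$ on $K_j$. By Lemma \ref{lem-tangent} and Proposition \ref{prop-generic}, the set $\{V(t,\cdot)\in\N\}$ has outer probability at most $\PP(A_j)$ for each $j$. The events $A_j$ decrease. On their intersection, by analytic continuation, $V(t,\cdot)$ is a single exponential polynomial in $\xi$ on $[1,\infty)$, and so is $V_x(t,\cdot)$.

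In (a), Lemma \ref{lem-basic} gives $0<V_x\le C\exp(-e^\xi/C)$, which contradicts the first fact. In (b), it gives $V_x\to0$ and $V_x\ge\xi^{-C}/C$, which contradicts the second. Hence $\PP(A_j)\to0$.
\end{proof}

\begin{remark}
The feedback rules that maximize the Hamiltonian are $c=I_1(V_x)$ and $p=\eta\,(I_2(\eta V_x/\lambda)-x)$. If either lies in a finite-dimensional family, then so does $V$. Indeed, one solves for $V_x$, integrates, and adds $\lambda(t)$, $\eta(t)$ and the constant of integration to the parameters. So the non-existence results apply to these rules too.
\end{remark}

\begin{remark}
With one exponential utility $U_1=U_2=U_3$, as in \cite{GK}, condition (iii) of Corollary \ref{cor-class} reads $r=1$. This is exactly when the term $(1-r)X$ drops out of the generator found there. Other reductions do exist in special models, such as Markov models with finitely many factors and a regular value function, or exponential utility with deterministic $r$ and $\eta$ (compare \cite{CH}). Our results show that, outside (iii), every such reduction is destroyed by some arbitrarily small uniform perturbation of $(\lambda,\eta)$.

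The compactness of $\mathcal Q$, also assumed in \cite{GK,Morlais}, cannot simply be dropped. In a complete Brownian market without constraints, the martingale method gives $V=-\exp(Y(t)-\delta x/A(t))$ for a common exponential utility and any bounded real rate, where $A$ is the price of an annuity.
\end{remark}

\section{Conclusion}

We have shown that, for generic mortality and premium processes, enlarging the system of BSDEs gains nothing: either the variables separate, or no finite number of wealth-independent processes represents the value function. This holds in each jump-diffusion market with bounded coefficients and a compact convex portfolio constraint, for the utilities of Section 2. Under the same assumptions, a generic real rate rules out a reduction even for exponential utility, and a generic wage does so even for power utility.

The results are generic, so they do not decide whether one particular model admits a reduction. We have not treated unbounded portfolios in incomplete markets or legacy utilities that are not analytic. Nor have we classified the reductions when only the real rate varies in case (P), or only the wage in case (R).

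\end{document}
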